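\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\title{A short proof of the gradient bound for neighborhood preserving layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\B}{\mathbb{B}}
\newtheorem{assumption}{\noindent A{\footnotesize SSUMPTION}}
\newtheorem{theorem}{\noindent T{\footnotesize HEOREM}}
\newtheorem{coro}{\noindent C{\footnotesize OROLLARY}}
\newtheorem{remark}{\noindent R{\footnotesize EMARK}}

\begin{document}
\maketitle

\begin{abstract}
A neighborhood preserving layer sends an input to a weighted average of the embeddings of nearby reference points. The main theorem of Liu, Malon, Xue and Kruus bounds the gradient of this layer, and most of its proof is spent on reference points that enter or leave the neighborhood. In this paper, we prove the theorem with the same constant and no such analysis. We treat the neighborhood cutoff as part of the weight function, apply the law of large numbers once, and differentiate one identity. The argument needs weaker assumptions and gives an almost sure conclusion. Finally, two examples show that the constant is optimal and that the two limits in the theorem cannot be exchanged.
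\end{abstract}

\textbf{keywords:} Neighborhood Preservation; Gradient Bound; Robustness; Kernel Smoothing.

\section{Introduction}
The prediction of a neural network can often be changed by a very small perturbation of its input \citep{szegedy2013}, and this has motivated the search for layers with small gradients. \citet{liu2021} proposed to carry out dimension reduction by averaging the stored embeddings of nearby training points. Their main result (Theorem 1 of that paper) bounds the gradient of this layer by a quantity with no explicit dependence on the input dimension. Their later comparisons with fully connected layers all start from this bound.

The only earlier proof that we know is the original one, and it has two parts. The first part holds the set of neighbors fixed, and uses the quotient rule, the law of large numbers and Slutsky's theorem. The second and longer part allows the neighbors to change. It uses a class of ``$\alpha$-even'' distributions, a counting lemma derived from volumes of spherical caps and the incomplete beta function, a comparison of the weights of old and new neighbors, and a decomposition of the increment into three terms.

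We show that the whole second part can be removed, together with its lemma. The theorem takes a derivative at a fixed sample size. A weight that is cut off at radius $r$ can fail to be differentiable only at distances $0$ and $r$, and almost surely no sample point lies at either distance. We also shorten the first part: a single sum of independent variables controls the numerator and the denominator together, so we need neither a limit of ratios nor an estimate of the number of neighbors.

The ingredients are elementary, and each has precedents. The layer is a kernel regression estimator in the sense of \citet{nadaraya1964} and \citet{watson1964}. The bound on its derivative by a ratio of two empirical sums comes from the first part of the proof of \citet{liu2021}. Centering the averaged values is a standard device in kernel smoothing; see for example \citet{bae2026}. It is also well known that a hard neighborhood survives small perturbations unless there is a tie. \citet{reddy2026} records this for $k$ nearest neighbors, along with a related derivative bound for normalized Gaussian weights. Our contribution is to observe that the full theorem needs nothing beyond such facts.

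Section 2 describes the layer and the probability results we use. Section 3 states and proves the theorem. Section 4 gives two examples, on which the proof does not depend, and Section 5 concludes.

\section{Model setup and background}
In this section, we fix the notation. All norms are Euclidean, $\B_r(\bx)$ is the closed ball of radius $r>0$ around $\bx$, and $\partial_{\bu}$ is the derivative in direction $\bu$.

\subsection{Model setup}
The reference points $\bx_1,\bx_2,\dots\in\mathbb{R}^p$ are drawn independently from a distribution $\mathbb{P}$. At sample size $N$, the layer stores embeddings $\by_1,\dots,\by_N\in\mathbb{R}^d$. These are learned, so we let them depend in any way on $N$ and on the whole sample. The weight function $h:[0,\infty)\to[0,\infty)$ is differentiable on $(0,r)$. The layer is the map
\begin{equation}\label{eq:layer}
f(\bx)=\frac{\sum_{i\le N:\ \bx_i\in\B_r(\bx)}h(\norm{\bx-\bx_i})\,\by_i}{\sum_{i\le N:\ \bx_i\in\B_r(\bx)}h(\norm{\bx-\bx_i})},
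\end{equation}
defined wherever the denominator is positive. Note that the set of neighbors moves with $\bx$.

\subsection{Sums of independent variables}
Let $Z_1,Z_2,\dots$ be independent and identically distributed (i.i.d.) real random variables with mean $\mu\in(0,\infty]$. The strong law of large numbers gives $N^{-1}\sum_{i=1}^NZ_i\to\mu$ almost surely. In particular, almost surely $\sum_{i=1}^NZ_i>0$ for all large $N$. The theorem uses no other limit result.

For a corollary we also use the inequality of \citet{hoeffding1963}: if in addition the $Z_i$ take values in an interval of length $\ell$, then $\sum_{i=1}^NZ_i\le0$ has probability at most $\exp(-2N\mu^2/\ell^2)$.

\section{Theoretical analysis}
In this section, we prove the gradient bound at a fixed input $\bx_0$. We write $E_{\bz\in\B_r(\bx_0)}$ for the expectation under $\mathbb{P}$ conditioned on the ball, which presupposes that $q=\mathbb{P}(\B_r(\bx_0))$ is positive. There are two assumptions.

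\begin{assumption}
The distribution $\mathbb{P}$ has a density.
\end{assumption}

\begin{assumption}
We have $\norm{\by_i}\le C_4$ whenever $\bx_i\in\B_r(\bx_0)$.
\end{assumption}

The second is Assumption 2 of \citet{liu2021}. The first is weaker than their Assumption 1, which also requires the support and the density to be bounded. We keep their names for the constants.

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold, and let $C_1>0$ and $C_2$ be constants with
$$
E_{\bz\in\B_r(\bx_0)}\,h(\norm{\bx_0-\bz})\ge C_1,\qquad
E_{\bz\in\B_r(\bx_0)}\,|h'(\norm{\bx_0-\bz})|\le C_2 .
$$
Fix $\delta>0$ and put $L=2C_4C_2/C_1+\delta$. Almost surely, for all sufficiently large $N$, the layer $f$ is differentiable at $\bx_0$ and
\begin{equation}\label{eq:main}
\lim_{c\to0}\norm{\frac{f(\bx_0+c\bu)-f(\bx_0)}{c}}\le L
\qquad\text{for every unit vector }\bu .
\end{equation}
In particular, \eqref{eq:main} holds with probability tending to $1$ as $N\to\infty$.
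\end{theorem}

\begin{remark}
The last sentence is the conclusion of Theorem 1 of \citet{liu2021}. The proof below produces a single event, \eqref{eq:event}, which works for all directions and for all embeddings allowed by Assumption 2.
\end{remark}

\begin{proof}
First we move the cutoff into the weights. Let $K(t)=h(t)$ for $t\le r$ and $K(t)=0$ for $t>r$. Put $w_i(\bx)=K(\norm{\bx-\bx_i})$ and $d_i=\norm{\bx_0-\bx_i}$. Then \eqref{eq:layer} reads $f=\sum_iw_i\by_i/\sum_iw_i$, where all sums now run over $i=1,\dots,N$. A point and a sphere have volume zero, so by Assumption 1, almost surely no $d_i$ equals $0$ or $r$. By the chain rule, every $w_i$ is then differentiable at $\bx_0$, and $|\partial_{\bu}w_i(\bx_0)|\le|K'(d_i)|$ for every unit vector $\bu$.

Next, the variables $Z_i=LK(d_i)-2C_4|K'(d_i)|$ are i.i.d., with mean at least $q(LC_1-2C_4C_2)=q\delta C_1>0$. By the strong law, almost surely for all large $N$,
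\begin{equation}\label{eq:event}
2C_4\sum_i|K'(d_i)|<LW,\qquad\text{where } W=\sum_iK(d_i).
\end{equation}
This forces $W>0$, so the quotient $f$ is defined near $\bx_0$ and differentiable at $\bx_0$.

Finally, differentiating the identity $\sum_iw_i(\bx)(\by_i-f(\bx))=0$ gives
\begin{equation}\label{eq:derivative}
W\,\partial_{\bu}f(\bx_0)=\sum_i\partial_{\bu}w_i(\bx_0)\,\big(\by_i-f(\bx_0)\big).
\end{equation}
The terms with $d_i>r$ vanish. In the other terms $\norm{\by_i}\le C_4$, and $f(\bx_0)$ is a convex combination of these $\by_i$, so $\norm{\by_i-f(\bx_0)}\le2C_4$. Hence
$$
W\norm{\partial_{\bu}f(\bx_0)}\le2C_4\sum_i|K'(d_i)|<LW,
$$
and division by $W$ gives \eqref{eq:main}.
\end{proof}

The same lines also give bounds at a finite sample size. Part (b) below concerns the weight that \citet{liu2021} use in practice. For this weight $|h'|=h$, so the best bound available from Theorem~\ref{thm:main} is $2C_4+\delta$.

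\begin{coro}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] If $h\le M$ and $|h'|\le M$ on $(0,r)$, then for every $N$, \eqref{eq:main} holds with probability at least
$$
1-\exp\Big(-\frac{2Nq^2\delta^2C_1^2}{M^2(L+2C_4)^2}\Big).
$$
\item[(b)] If $h(t)=e^{-t}$, then almost surely $\norm{\partial_{\bu}f(\bx_0)}\le C_4$ for every unit vector $\bu$, as soon as one of $\bx_1,\dots,\bx_N$ lies in $\B_r(\bx_0)$.
\end{itemize}
\end{coro}

\begin{proof}
For (a), the event \eqref{eq:event} is $\sum_iZ_i>0$, and $Z_i\in[-2C_4M,LM]$ almost surely, so Hoeffding's inequality applies. For (b), we have $W>0$, so \eqref{eq:derivative} holds almost surely. Put $\pi_i=K(d_i)/W=|K'(d_i)|/W$. These numbers sum to $1$ and $f(\bx_0)=\sum_i\pi_i\by_i$. By \eqref{eq:derivative} and the Cauchy--Schwarz inequality,
\[
\norm{\partial_{\bu}f(\bx_0)}^2\le\sum_i\pi_i\norm{\by_i-f(\bx_0)}^2=\sum_i\pi_i\norm{\by_i}^2-\norm{f(\bx_0)}^2\le C_4^2.\qedhere
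\]
\end{proof}

\section{Examples}
In this section, we rule out two improvements that one might hope to get from a longer argument. Both examples have $p=d=1$, $x_0=0$ and $C_4=1$.

\subsection{The factor 2 is optimal}
Let $\mathbb{P}$ be uniform on $(0,1)$, let $r=1$, and let $h(t)=\max(1-t^m,0)$ for an integer $m\ge1$. We may take $C_1=m/(m+1)$ and $C_2=1$. Fix $a\in(0,1)$, and set $y_i=g(x_i)$, where $g=1$ on $(0,a]$ and $g=-1$ on $(a,1)$. Here $w_i'(0)=mx_i^{m-1}$. By \eqref{eq:derivative} and the strong law, almost surely as $N\to\infty$,
$$
f(0)\to\mu_m=\frac1{C_1}\int_0^1(1-t^m)g(t)\,dt,\qquad
\frac{f'(0)}{C_4C_2/C_1}\to 2a^m-1-\mu_m .
$$
As $m\to\infty$ we have $\mu_m\to2a-1$, so the last expression tends to $-2a$. Since $a$ can be arbitrarily close to $1$, no factor smaller than $2$ works for all weight functions.

\subsection{The order of limits matters}
Let $\mathbb{P}$ be uniform on $(-1,1)$, and let $r=1/4$, $h(t)=e^{-t}$ and $y_i=\operatorname{sign}(x_i)$. Theorem~\ref{thm:main} applies with $L=2+\delta$. For fixed $c\in[0,r)$, the strong law gives, almost surely,
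$$
\lim_{N\to\infty}f(c)=\frac{\int_{-r}^re^{-|s|}\operatorname{sign}(c+s)\,ds}{\int_{-r}^re^{-|s|}\,ds}=\frac{1-e^{-c}}{1-e^{-r}} .
$$
The right derivative of this limit at $c=0$ is $1/(1-e^{-r})>4$. So the bound is false in general if $N\to\infty$ is taken before $c\to0$. Theorem~\ref{thm:main} controls the derivative at a point, and does not give the same constant for perturbations of a fixed size.

This distinction also bears on Lemma 1 of \citet{liu2021}, which counts the points that enter or leave the ball. Its proof asserts that the symmetric difference of $\B_r(\bx_0)$ and $\B_r(\bx_0+\epsilon)$ has volume $o(\norm{\epsilon})$. That estimate fails: on the line, the volume is $2|\epsilon|$ for small $\epsilon$. The statement of the lemma is nevertheless true. It lets $\epsilon\to0$ at fixed $N$, and almost surely the count is then zero for all small $\epsilon$. Our proof uses neither the lemma nor the estimate.

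\section{Conclusion}
In this paper, we prove the gradient bound of \citet{liu2021} from the chain rule and one application of the strong law of large numbers. Once the cutoff is part of the weight, changes of the neighbor set need no separate treatment. The proof keeps the original constant, which is optimal over general weight functions, and it applies to every distribution with a density.

\end{document}
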